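\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\let\leq=\leqslant
\let\geq=\geqslant
\let\epsilon=\varepsilon
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Worst Braess-like Paradox in Bag-of-Task Scheduling\\
with Three or More Resources per Worker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ bag-of-task applications that selfishly flood a multi-port master-worker platform on which each resource is shared fairly. Legrand and Touati showed that, when a worker consists of a link and a CPU, no hardware upgrade can lower the steady-state throughput of all applications. We ask what remains of this guarantee when a worker has $d\geq3$ resources, for instance because results travel back on a separate channel. For arbitrary positive requirements and capacities, we determine the supremum of the factors by which an upgrade can divide every throughput at once. It is $1+\lfloor K/3\rfloor$ for three resources, $1+\lfloor K/2\rfloor$ for four, and $1+\lfloor (2d-5)K/(2d-3)\rfloor$ for $d\geq5$. The upper bounds hold for all equilibria. They are approached on platforms with $K$ workers whose equilibria are unique.
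\end{abstract}

\section{Introduction}

The owner of a shared platform expects an upgrade to benefit at least one of its users. When users are selfish this may fail, as Braess observed for road traffic~\cite{braess}. Legrand and Touati~\cite{LT} found a setting in which it never fails. In their model, $K$ applications made of many identical tasks compete for the link and the CPU of each worker of a star. The equilibrium can be Pareto inefficient, and an upgrade can hurt some applications badly, but it cannot hurt all of them.

That model accounts for the results of a task by enlarging its input file. This is appropriate when both directions of a link draw on one capacity. On a full-duplex link, the return channel is a third resource with its own capacity and its own sharing. Disks and accelerators add further resources. It is thus natural to ask whether the absence of paradox is due to the fair sharing or to the number of resources, and, in the second case, how much an upgrade can cost everybody.

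The severity of paradoxes has been studied in other settings. Roughgarden~\cite{rough} determined it for single-commodity selfish routing, and Kameda and Pourtallier~\cite{KP} showed that it is unbounded in some load-balancing games. Tang, Wang and Low~\cite{TWL} showed that added capacity can lower the aggregate throughput of a fairly shared network. On one worker, the equilibrium we study is the \emph{bottleneck max fair} allocation of Bonald and Roberts~\cite{BR}, which refines a notion of Dolev et al.~\cite{dolev}. They observed that it need not be unique with three resources. It is also known that fair and efficient rules can hurt \emph{some} user after an upgrade~\cite{DRF,LTeff}, and that applying a fair rule server by server can be inefficient~\cite{WLL}. We know of no earlier example of, or nontrivial bound on, a loss suffered by \emph{all} applications in this model. Our contributions are the following:

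\begin{itemize}
\item We show in Section~\ref{sec:example} that the paradox occurs with a return channel, three workers and three applications.

\item We introduce in Section~\ref{sec:formulation} a condition on weights attached to the applications. It bounds the decrease of the weighted throughput on every platform, under every upgrade.

\item We prove in Section~\ref{sec:upper} that suitable weights always exist, and give in Section~\ref{sec:lower} systems that match the resulting bound. This determines the worst paradox for every $K$ and every number $d$ of resources (Theorem~\ref{th:main}). Fair sharing trivially limits the loss to a factor $K$, and a third resource is enough to reach a third of this limit. The case $d=4$ is an exception to the formula that holds for $d=3$ and for $d\geq5$.

\item Last, we identify in Section~\ref{sec:safe} two kinds of upgrade that cannot hurt everybody, provided that equilibria are unique.
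\end{itemize}

Section~\ref{sec:conclusion} discusses the limits of these results.

\section{Platform and Application Models}

\subsection{Platform Model}

A master serves $N$ workers. Each worker has $d$ resources, and resource $r$ of worker $n$ has capacity $C_{n,r}>0$. As in~\cite{LT}, the master is multi-port, so that workers do not interfere, and each resource is split equally among the applications that are requesting it. The model of~\cite{LT} is the case $d=2$. For $d=3$ we think of the input link, the CPU and the return link, in this order.

\subsection{Application Model}

There are $K$ applications. A task of application $k$ needs an amount $a_{k,r}>0$ of resource $r$ on the worker that processes it. We denote by $\alpha_{n,k}$ the steady-state rate of application $k$ on worker $n$, and by $\alpha_k=\sum_n\alpha_{n,k}$ its throughput. A \textbf{system} is a pair $(a,C)$. When a single worker is under discussion we omit the index $n$, and we write $u_{k,r}=a_{k,r}\alpha_k$ for the usage of $r$ by $k$.

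\subsection{The Non-Cooperative Equilibrium}

Each scheduler floods each worker, so it has a permanent backlog at one of the resources of that worker. This resource is never idle, and nobody receives more of it. We take this steady-state property as our definition.

\begin{definition}
Nonnegative rates on a worker form an \textbf{equilibrium} if $\sum_j u_{j,r}\leq C_r$ for all $r$ and every application $k$ has a \textbf{bottleneck}, that is, a resource $r$ with
\[
\textstyle\sum_j u_{j,r}=C_r\quad\text{and}\quad u_{k,r}=\max_j u_{j,r}.
\]
An equilibrium of a system consists of an equilibrium on each worker.
\end{definition}

This is the allocation of~\cite[Section~2.4]{BR}. For $d=2$ it is unique and is the equilibrium of~\cite[Theorem~1]{LT}. We include a proof of existence for completeness.

\begin{proposition}\label{prop:exist}
Every worker has an equilibrium.
\end{proposition}

\begin{proof}
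For $x\in\prod_r[C_r/K,C_r]$, let $\alpha_k=\min_r x_r/a_{k,r}$ and $U_r=\sum_k u_{k,r}$. As $0<U_r\leq Kx_r$, the continuous map $x\mapsto(\min(C_r,x_rC_r/U_r))_r$ sends this box into itself. At a fixed point, $U_r\leq C_r$, with equality if $x_r<C_r$. Let $r$ attain the minimum that defines $\alpha_k$. Then $u_{k,r}=x_r=\max_j u_{j,r}$. Hence $U_r=C_r$ also when $x_r=C_r$, and $r$ is a bottleneck of $k$.
\end{proof}

We measure paradoxes as Kameda does~\cite{kameda}.

\begin{definition}
An \textbf{upgrade} of $(a,C)$ is a system $(a,C')$ with $C'_{n,r}\geq C_{n,r}$ for all $n,r$. Given equilibria $\alpha$ and $\alpha'$ of these two systems, the \textbf{degree} is $\min_k\alpha_k/\alpha'_k$. A Braess-like paradox occurs when it exceeds~$1$. We denote by $\beta_d(K)$ the supremum of the degree over all systems with $K$ applications and $d$ resources per worker, all upgrades and all equilibria.
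\end{definition}

Allowing an upgrade to add workers would not change $\beta_d(K)$, since this only increases the $\alpha'_k$. In our notation, Theorem~3 of~\cite{LT} states that $\beta_2(K)=1$.

\subsection{A Small Example}\label{sec:example}

Let $d=K=N=3$, with requirements and capacities
\[
\begin{array}{ll}
a_1=(4,1,8), & C_1=(433,214,2000),\\
a_2=(8,4,1), & C_2=(2000,433,214),\\
a_3=(1,8,4), & C_3=(214,2000,433).
\end{array}
\]
The upgrade replaces $214$ by $261$ on each worker.

Consider worker 1. Since $a_{k,3}\leq4a_{k,1}$, the load of its return link is at most $1732$. It therefore behaves as a worker with two resources, and its equilibrium is unique. The rates and usages are:
\[
\begin{array}{l|cc}
 & \text{before} & \text{after}\\\hline
\text{rates} & (70,18,9) & (53,26,13)\\
\text{input link} & (280,144,9) & (212,208,13)\\
\text{CPU} & (70,72,72) & (53,104,104)
\end{array}
\]
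In both columns, the input link is a bottleneck of application~1 and the CPU is a bottleneck of the other two. The system is invariant under a simultaneous cyclic shift of workers, resources and applications. Hence \emph{every} throughput falls from $70+18+9=97$ to $53+26+13=92$.

The slow CPU was keeping application 2 away from a link that application 1 uses twice as efficiently. The upgrade weakens this protection. As in Condorcet's voting paradox, three such effects form a cycle.

\section{Mathematical Formulation}\label{sec:formulation}

In this section we study one worker, before and after an upgrade.

\subsection{Comparing Applications}

\begin{definition}
Application $j\neq k$ \textbf{covers} $k$ on $r$ if $a_{j,r}/a_{k,r}\geq a_{j,s}/a_{k,s}$ for all $s$. Application $k$ is \textbf{exposed} on $r$ if no application covers it on $r$.
\end{definition}

In logarithmic coordinates, these inequalities define the sectors used in tropical convexity~\cite{DS}.

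\begin{proposition}\label{prop:basic}
At an equilibrium, let $s$ be a bottleneck of $i$.
\begin{enumerate}
\item We have $u_{i,s}\geq C_s/K$. In particular $\alpha_i>0$.
\item If $a_{i,r}/a_{j,r}\geq a_{i,s}/a_{j,s}$, then $u_{i,r}\geq u_{j,r}$. In particular this holds if $i$ covers $j$ on $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
The usage $u_{i,s}$ is the largest of $K$ numbers with sum $C_s$. Moreover, $u_{i,s}\geq u_{j,s}$ gives $\alpha_j/\alpha_i\leq a_{i,s}/a_{j,s}\leq a_{i,r}/a_{j,r}$.
\end{proof}

\subsection{Safe Weights}

Let us give a value $\lambda_k\geq0$ to each task of application $k$. The \emph{yield} of $k$ on $r$ is $v_{k,r}=\lambda_k/a_{k,r}$. Value is lost when $r$ passes from $k$ to an application of the set
\[
L(k,r)=\{j: v_{j,r}<v_{k,r}\}.
\]

\begin{definition}\label{def:safe}
Let $\beta\geq1$ be an integer. The pair $(k,r)$ is \textbf{$\beta$-safe} for $\lambda$ if one of the following conditions holds.
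\begin{itemize}
\item[(a)] At least $K/\beta-1$ applications cover $k$ on $r$.
\item[(b)] $|L(k,r)|\leq\beta-1$.
\item[(c)] $K\leq2\beta$ and there is an application $i\neq k$, called a \emph{helper}, with three properties: $i$ is exposed on $r$ and on no other resource; $v_{i,r}\geq v_{k,r}$; and for each $s$, at most $\beta-1$ applications $j\in L(k,r)$ satisfy $a_{j,s}/a_{i,s}<a_{j,r}/a_{i,r}$.
\end{itemize}
\end{definition}

Under (a), application $k$ never holds much of $r$. Under (b), few applications can waste what $k$ gives up. Under (c), an upgrade that lets many wasteful applications in must also let the helper in. The last condition is needed only for $d=4$.

\begin{proposition}\label{prop:key}
Assume that $\beta\geq\min(d,K)-1$ and that all pairs are $\beta$-safe for $\lambda$. If $\alpha$ and $\alpha'$ are equilibria of a worker with capacities $C$ and $C'\geq C$ respectively, then
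\[
\textstyle\sum_k\lambda_k\alpha_k\leq\beta\sum_k\lambda_k\alpha'_k .
\]
\end{proposition}

\begin{proof}
We split the applications into victims, gainers and others:
\[
V=\{j:\alpha_j>\beta\alpha'_j\},\qquad G=\{j:\alpha_j<\alpha'_j\},
\]
and $O$, the remaining ones. We may assume $V\neq\emptyset$. Assign each victim to one of its bottlenecks \emph{after} the upgrade, and let $V_r$ be the set of victims assigned to $r$. Let $H=\{r:V_r\neq\emptyset\}$ and $q=|H|\geq1$. A resource $r\in H$ is saturated after the upgrade, so
\begin{equation}\label{eq:balance}
\textstyle\sum_j(u'_{j,r}-u_{j,r})\geq0 .
\end{equation}

\emph{Step 1: $q\leq\beta$.} By~\eqref{eq:balance} there is a gainer $j$. As $|G|\leq K-q$, we get $q\leq K-1$. Let $s$ be a bottleneck of $j$ before the upgrade. A victim $l\in V_s$ would satisfy $u_{l,s}>u'_{l,s}\geq u'_{j,s}>u_{j,s}$, which is impossible. Hence $s\notin H$ and $q\leq d-1$.

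\emph{Step 2: the loss on one resource.} Fix $r\in H$ and set
\[
E_r=\sum_{l\in V_r}\lambda_l(\alpha_l-\beta\alpha'_l),\quad
\Gamma=\sum_{j\in G}\lambda_j(\alpha'_j-\alpha_j).
\]
Let $k\in V_r$ have the largest yield $v=v_{k,r}$ in $V_r$, and let $x=u'_{k,r}=\max_j u'_{j,r}$. Each victim has $u_{l,r}>\beta u'_{l,r}$. Together with~\eqref{eq:balance}, this gives
\begin{align*}
E_r&\leq v\sum_{l\in V}(u_{l,r}-\beta u'_{l,r})\\
&\leq v\sum_{j\notin V}(u'_{j,r}-u_{j,r})-v(\beta-1)\sum_{l\in V}u'_{l,r}.
\end{align*}
The gainers outside $L(k,r)$ have yield at least $v$, so they contribute at most $\Gamma$. Therefore $E_r\leq\Gamma+vZ_r$, where
\begin{multline*}
Z_r=\sum_{j\in G\cap L(k,r)}u'_{j,r}-(\beta-1)\sum_{l\in V}u'_{l,r}\\
-\sum_{j\in O}(u_{j,r}-u'_{j,r}).
\end{multline*}
The terms of the last sum are nonnegative, and the second sum contains $x$.

\emph{Step 3: bounding $Z_r$.} The pair $(k,r)$ does not satisfy (a). Otherwise Proposition~\ref{prop:basic} would give $(K/\beta)u_{k,r}\leq C_r\leq C'_r\leq Ku'_{k,r}$, and $k$ would not be a victim.

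If (b) holds, the first sum in $Z_r$ is at most $(\beta-1)x$, so $Z_r\leq0$.

Suppose that (c) holds, with helper $i$. Apply Proposition~\ref{prop:basic} to a bottleneck $s$ of $i$ after the upgrade. All but at most $\beta-1$ members $j$ of $L(k,r)$ satisfy $u'_{j,r}\leq u'_{i,r}$. Since $i\notin L(k,r)$, the first sum in $Z_r$ is at most $(\beta-1)x+t\,u'_{i,r}$, where
\[
t=\max(0,\,|G\setminus\{i\}|-\beta+1).
\]
As $|G\setminus\{i\}|\leq K-2\leq2\beta-2$, we have $t\leq\beta-1$. There are three cases, and in the last two we use $v\leq v_{i,r}$.
\begin{itemize}
\item If $i\in V$, the second sum in $Z_r$ is at least $x+u'_{i,r}$, so $Z_r\leq0$.
\item If $i\in O$, then $Z_r\leq(t+1)u'_{i,r}-u_{i,r}\leq\beta u'_{i,r}-u_{i,r}$. The last quantity is nonnegative, so $vZ_r\leq\lambda_i(\beta\alpha'_i-\alpha_i)$.
\item If $i\in G$, then $t\leq\max(0,K-q-\beta)\leq\beta-q$, so $vZ_r\leq(\beta-q)\lambda_i\alpha'_i$.
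\end{itemize}

\emph{Step 4: summation.} An application is a helper for at most one resource, the only one on which it is exposed. Hence
\begin{align*}
\sum_{r\in H}E_r&\leq q\Gamma+\sum_{j\in G}(\beta-q)\lambda_j\alpha'_j+\sum_{j\in O}\lambda_j(\beta\alpha'_j-\alpha_j)\\
&\leq\sum_{j\notin V}\lambda_j(\beta\alpha'_j-\alpha_j).
\end{align*}
This is the claimed inequality.
\end{proof}

\section{The Worst Paradox}

\begin{theorem}\label{th:main}
For all $K\geq1$ and $d\geq3$,
\begin{equation}\label{eq:main}
\beta_d(K)=
\begin{cases}
1+\left\lfloor \dfrac{2d-5}{2d-3}\,K\right\rfloor & \text{if } d\neq4,\\[2ex]
1+\lfloor K/2\rfloor & \text{if } d=4.
\end{cases}
\end{equation}
In particular $\beta_3(K)=1+\lfloor K/3\rfloor$. The supremum is approached by systems with $K$ workers whose equilibrium is unique both before and after the upgrade.
\end{theorem}

Throughout this section, $\beta$ denotes the right-hand side of~\eqref{eq:main}. For $d\neq4$ we have
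\begin{equation}\label{eq:h}
\beta=K+1-h,\qquad h=\left\lceil\frac{2K}{2d-3}\right\rceil .
\end{equation}

\subsection{Upper Bound}\label{sec:upper}

We need weights for which all pairs are safe. We first show that any given weights are suitable for at least one application. A topological argument will then provide weights suitable for all of them.

\begin{proposition}\label{prop:cover}
For every positive vector $\lambda$, there is an application $k$ such that all the pairs $(k,r)$ are $\beta$-safe.
\end{proposition}

\begin{proof}
Suppose that each $k$ has a resource $r_k$ such that $(k,r_k)$ is not safe. Consider the matrix
\[
z_{k,r}=\log(a_{k,r}/\lambda_k)-\tau_r,
\]
where the constants $\tau_r$ are chosen below. Whatever they are, $L(k,r)=\{j:z_{j,r}>z_{k,r}\}$, and $j\neq k$ covers $k$ on $r$ if and only if coordinate $r$ of $z_j-z_k$ is a largest one. We say that $j$ \emph{peaks} at $r$ if $z_{j,r}=\max_s z_{j,s}$.

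\medskip
\emph{Three resources.} Let $m=\lfloor K/3\rfloor$, so that $\beta=m+1$. Since (a) fails, $k$ is covered on $r_k$ by at most $\nu$ applications, where $\nu=0$ for $K\leq4$ and $\nu=1$ for $K\geq5$.

Choose $\tau_r$ so that the $(m+1)$-th largest entry of column $r$ is $0$. This column has at most $m$ positive entries, and the set $Q_r=\{j:z_{j,r}\geq0\}$ has at least $m+1$ elements. Since (b) fails, $z_{k,r_k}<0$ for every $k$.

Call $r$ \emph{thin} if some application $k$ belongs to both sets $Q_s$ with $s\neq r$. Then $r_k=r$, and $z_{k,r}<0\leq z_{k,s}$ for $s\neq r$. Every application that peaks at $r$ thus differs from $k$ and covers $k$ on $r$. So at most $\nu$ applications peak at a thin resource. Up to renaming the resources, there are four cases.
\begin{itemize}
\item No resource is thin. The $Q_r$ are disjoint, so $K\geq3m+3$.
\item Only resource 3 is thin. Then $Q_3$ meets neither $Q_1$ nor $Q_2$. All its members peak at 3, so $m+1\leq\nu$.
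\item Only resources 2 and 3 are thin. Then $Q_2$ and $Q_3$ are disjoint. All but at most $2\nu$ members of their union peak only at 1, and these have $z_{j,1}>0$. So $2m+2-2\nu\leq m$.
\item All resources are thin. Then $K\leq3\nu$.
\end{itemize}
Each of these four conclusions is false.

\medskip
\emph{Four resources or more.} Now $K<2\beta$. Since (a) fails, $k$ is exposed on $r_k$. Let $g=K-\beta$. We have
\begin{equation}\label{eq:g}
2g<K\ \text{ if } d=4,\quad (2d-3)g<2K\ \text{ if } d\geq5 .
\end{equation}
If some $k$ has $r_k=r$, choose $\tau_r$ so that $\max\{z_{k,r}:r_k=r\}=0$. Otherwise choose it so that column $r$ is positive. Let $D_r=\{j:z_{j,r}\leq0\}$. Then $k\in D_{r_k}$ for every $k$, and $|D_r|\leq g$ because (b) fails. Let $R$ be the set of resources at which some application peaks. We claim that
\begin{equation}\label{eq:twice}
r_k\in R\ \Longrightarrow\ k\in D_s\text{ for some }s\neq r_k .
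\end{equation}
Indeed, let $j$ peak at $r=r_k$. If $j=k$, all entries of $z_k$ are nonpositive. Otherwise $j$ does not cover $k$ on $r$, so $z_{j,s}-z_{k,s}>z_{j,r}-z_{k,r}$ for some $s$, and then $z_{k,s}<z_{k,r}\leq0$.

\emph{Case 1: $|R|\leq2$.} If $R$ is a singleton, say $R=\{1\}$, increase $\tau_1$ until some application first peaks at another resource as well. This only enlarges $D_1$, and the proof of~\eqref{eq:twice} still applies. We may therefore assume that $1,2\in R$, that every application peaks at 1 or at 2, and that $|D_s|\leq g$ for $s\geq3$.

Every $k$ then lies in some $D_s$ with $s\geq3$. This is clear if $r_k\geq3$. Otherwise $k$ lies in two of the sets by~\eqref{eq:twice}. If these are $D_1$ and $D_2$, its largest entry is nonpositive and it lies in all of them. Hence $K\leq(d-2)g$, which contradicts~\eqref{eq:g}.

\emph{Case 2: $|R|\geq3$.} Let $p$ be the number of applications with $r_k\in R$. By~\eqref{eq:twice}, $K+p\leq\sum_r|D_r|\leq dg$. The other applications lie in $\bigcup_{r\notin R}D_r$, so $K-p\leq(d-|R|)g$. Adding up, we get
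\[
2K\leq(2d-|R|)\,g .
\]
This contradicts~\eqref{eq:g} unless $d=4$ and $|R|=3$.

\emph{The remaining case: $d=4$ and $R=\{1,2,3\}$.} Since $\sum_r|D_r|\leq4g\leq2K-2$, at least two applications lie in only one of the sets $D_r$. By~\eqref{eq:twice}, their unsafe resource is 4 and this set is $D_4$. Take $k$ with $r_k=4$ and $z_{k,4}=0$, and let $i\neq k$ be one of these two applications. We show that $i$ is a helper for $(k,4)$. We already know that $i$ is exposed on 4 and that $v_{i,4}\geq v_{k,4}$.

The set $L=L(k,4)$ is the complement of $D_4$. By~\eqref{eq:twice}, each of its members lies in at least two of $D_1,D_2,D_3$. None lies in all three, for it would peak at 4. For $s\in\{1,2,3\}$, let $F_s=L\setminus D_s$. Then
\[
|L\setminus F_s|\leq g\leq\beta-1<|L|,
\]
so $F_s\neq\emptyset$. For $j\in F_s$, the vector $z_j-z_i$ is positive in coordinate 4 and negative in the two coordinates other than $s$ and 4. As $i$ is exposed on 4, coordinate $s$ must be strictly larger than coordinate 4. Thus $j$ covers $i$ on $s$, and $a_{j,s}/a_{i,s}>a_{j,4}/a_{i,4}$.

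It follows that $i$ is exposed on no resource but 4. It also follows that only members of $L\setminus F_s$ can satisfy the inequality in (c) for this $s$. For $s=4$ no application satisfies it. Hence $(k,4)$ is safe, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $\Delta$ be the simplex of nonnegative weight vectors with sum 1. Let $X_k$ be the set of $\lambda\in\Delta$ for which all the pairs $(k,r)$ are $\beta$-safe. Since $L(k,r)$ is defined by strict inequalities, $X_k$ is closed. By (b), it contains the facet $\{\lambda_k=0\}$. With Proposition~\ref{prop:cover}, this shows that the $X_k$ cover $\Delta$.

By a classical variant of Sperner's lemma (see~\cite{scarf}), such sets have a common point $\lambda$. Indeed, otherwise the normalized vector of distances to the $X_k$ would map $\Delta$ continuously into its boundary, and each facet into itself. Its restriction to the boundary would be homotopic to the identity, which is impossible.

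Next, $\beta\geq\min(d,K)-1$. For $d=4$ this is immediate. For $d\neq4$, we have $\beta\geq K-1$ if $K\leq2d-3$, by~\eqref{eq:h}, and $\beta\geq2d-4\geq d-1$ otherwise.

The vector $\lambda$ depends only on the applications. We can thus apply Proposition~\ref{prop:key} to every worker and sum. The throughputs satisfy $\sum_k\lambda_k\alpha_k\leq\beta\sum_k\lambda_k\alpha'_k$, so $\alpha_k\leq\beta\alpha'_k$ for some $k$.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

We now amplify the mechanism of Section~\ref{sec:example}. Each application will have a worker on which it alone holds a certain resource. After the upgrade, it will have to share this resource with many applications, none of which gains much. Requirements and capacities will be powers of a large number $M$, which makes equilibria easy to compute.

\begin{proposition}\label{prop:asym}
Consider a worker with $a_{j,r}=M^{e_{j,r}}$ and $C_r=M^{\gamma_r}$. Assume that, for each $j$, the maximum $\mu_j=\max_r(e_{j,r}-\gamma_r)$ is attained at a single resource $\pi(j)$, and let $n_r=|\pi^{-1}(r)|$. Then the equilibrium is unique for large $M$, and $\alpha_j\sim M^{-\mu_j}/n_{\pi(j)}$ as $M\to\infty$.
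\end{proposition}

\begin{proof}
Let $f_{j,r}=u_{j,r}/C_r\leq1$. For $r\neq\pi(j)$ we have $f_{j,r}=\theta_{j,r}f_{j,\pi(j)}$, where $\theta_{j,r}$ is a fixed negative power of $M$. For large $M$ this is less than $1/K$, so $\pi(j)$ is the only possible bottleneck of $j$. The applications of $\pi^{-1}(r)$ therefore receive a common fraction $\xi_r$ of $r$, and
\[
n_r\xi_r+\sum_{j:\pi(j)\neq r}\theta_{j,r}\,\xi_{\pi(j)}=1\quad\text{whenever } n_r>0 .
\]
The matrix of this linear system tends to $\mathrm{diag}(n_r)$. For large $M$ the solution is unique, and $\xi_r\to1/n_r$. Finally $\alpha_j=M^{-\mu_j}\xi_{\pi(j)}$.
\end{proof}

We group the applications into classes, each named after the resource that its members will hold. We denote by $\one_r$ the $r$-th unit vector of $\mathbb{R}^d$.

\begin{definition}
A \textbf{pattern} is a set of resources, called classes. Each class $c$ comes with a vector $e^c\in\mathbb{R}^d$, a resource $s_c\neq c$, and a vector $\sigma^c\geq0$ that vanishes at $c$ and at $s_c$. For distinct classes $c,c'$, the difference $\delta=e^{c'}-e^c$ must satisfy
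\begin{equation}\label{eq:pattern}
\max_r\delta_r>\delta_c\quad\text{and}\quad\max_r(\delta_r-\sigma^c_r)>0 .
\end{equation}
Class $c$ \textbf{admits} $c'$ if the second maximum is attained only at $r=c$.
\end{definition}

\begin{proposition}\label{prop:pattern}
Let $d\geq3$. Distribute $K$ applications among the classes of a pattern, some of which may stay empty. Suppose that, for each class $c$, the classes admitted by $c$ contain at least $p$ applications in total. Then, for every $\rho<1+p$, there is an upgrade of degree at least $\rho$, with $K$ workers and unique equilibria.
\end{proposition}

\begin{proof}
For each class choose a resource $t_c\notin\{c,s_c\}$. If application $k$ is the $i$-th member of class $c$, give it the exponents
\[
e_k=e^c+i\epsilon\,(\one_c-\one_{s_c}+2\cdot\one_{t_c}).
\]
Worker $k$ has exponents $\gamma=e_k+\eta$ before the upgrade and $\gamma+\sigma^c$ after it. Here $\eta_c=0$ and $0<\eta_r<\epsilon$ for $r\neq c$.

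For $j$ in another class $c'$, we have $e_j-\gamma=e^{c'}-e^c+O(K\epsilon)$. Take $\epsilon$ so small that the strict inequalities in~\eqref{eq:pattern}, and those that define admission, hold with $e_j-\gamma$ in place of $\delta$. Then take $\eta$ generic, so that Proposition~\ref{prop:asym} applies to worker $k$ before and after the upgrade.

We examine worker $k$. Both before and after the upgrade, $\pi(k)=c$ and $\mu_k=0$. If $j$ is the $(i+\ell)$-th member of class $c$, then
\[
e_j-\gamma=\ell\epsilon\,(\one_c-\one_{s_c}+2\cdot\one_{t_c})-\eta .
\]
For $\ell\geq1$, coordinate $c$ is positive and coordinate $t_c$ is larger. For $\ell\leq-1$, coordinate $s_c$ is positive and coordinate $c$ is negative. The upgrade leaves coordinates $c$ and $s_c$ unchanged. Combining this with~\eqref{eq:pattern} for the other classes, we find that every $j\neq k$ has $\pi(j)\neq c$ before the upgrade and $\mu_j>0$ after it.

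Before the upgrade $n_c=1$, so the rate of $k$ on worker $k$ tends to 1. After the upgrade $n_c\geq1+p$, so this rate is at most $1/(1+p)+o(1)$, while the rates of the other applications on this worker tend to 0. Summing over the workers, every application has $\alpha_k\geq1-o(1)$ and $\alpha'_k\leq1/(1+p)+o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
For $d=4$, take two classes with
\[
\begin{array}{lll}
e^1=(0,0,0,0), & s_1=2, & \sigma^1=2\cdot\one_3,\\
e^2=(1,-1,2,-2), & s_2=1, & \sigma^2=2\cdot\one_4 .
\end{array}
\]
The first inequality of~\eqref{eq:pattern} is clear. The two vectors $\delta-\sigma^c$ are $(1,-1,0,-2)$ and $(-1,1,-2,0)$, so the second holds and each class admits the other. Classes of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$ give $p=\lfloor K/2\rfloor$.

For $d=3$ or $d\geq5$, take $d$ classes and let $T=4d$. The first three coordinates of the vectors are
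\[
\begin{array}{ll}
e^1:\ (0,-2T,T), & e^2:\ (T,0,-2T),\\
e^3:\ (-2T,T,0), & e^c:\ (2c,\,2(d+1-c),\,1)
\end{array}
\]
for $c\geq4$. All further coordinates equal 1, except that $e^c_c=0$. For $c\leq3$, with indices taken cyclically in $\{1,2,3\}$, let $\sigma^c=\frac52T\,\one_{c+1}$ and $s_c=c+2$. For $c\geq4$, let $\sigma^c=2T(\one_1+\one_2+\one_3)$ and let $s_c$ be any other resource in $\{4,\dots,d\}$. This last choice is the one that is impossible for $d=4$.

Consider class 1. The coordinates of $\delta$ beyond the third are nonpositive, and the first three are as follows, with $y_1,y_2,y_3\in[1,T/2]$:
\[
\begin{array}{l|ll}
c' & \delta & \delta-\sigma^1\\\hline
2 & (T,2T,-3T) & (T,-\frac T2,-3T)\\[.4ex]
3 & (-2T,3T,-T) & (-2T,\frac T2,-T)\\[.4ex]
\geq4 & (y_1,y_2{+}2T,y_3{-}T) & (y_1,y_2{-}\frac T2,y_3{-}T)
\end{array}
\]
So~\eqref{eq:pattern} holds, and class 1 admits all other classes except class 3. The same computation, shifted cyclically, applies to classes 2 and 3.

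Now consider a class $c\geq4$ and any other class. We have $\delta_c=1$, and $\delta_r\leq0$ for the other $r\geq4$. The largest of $\delta_1,\delta_2,\delta_3$ lies in $[2,T]$. So~\eqref{eq:pattern} holds, and $c$ admits all other classes.

With $h$ as in~\eqref{eq:h}, put at most $\lceil h/2\rceil$, $\lfloor h/2\rfloor$ and $\lfloor h/2\rfloor$ applications in the first three classes, and at most $h$ in each of the others. There is room for $\lfloor(2d-3)h/2\rfloor\geq K$ applications. Any two of the first three classes contain at most $h$ applications together. Proposition~\ref{prop:pattern} thus applies with $p=K-h=\beta-1$.
\end{proof}

\section{Upgrades Without Paradox}\label{sec:safe}

The example of Section~\ref{sec:example} has links whose asymmetry varies from one worker to another, and it upgrades different resources on different workers. When equilibria are unique, neither feature can be removed.

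\begin{proposition}
Assume that the equilibrium is unique before and after the upgrade. No paradox occurs in either of the following situations.
\begin{enumerate}
\item The number $d$ is arbitrary, and only one resource $r$, the same on all workers, is upgraded.
\item We have $d=3$, and the ratio $\kappa$ of return bandwidth to input bandwidth is the same on all workers, before and after the upgrade.
\end{enumerate}
\end{proposition}

\begin{proof}
It is enough to find a resource whose load decreases on no worker, since a paradox strictly decreases the total load of every resource.

1) If the new equilibrium of a worker uses more than $C_r$ of resource $r$, the load of $r$ has increased. Otherwise it is also an equilibrium of the old worker, so the rates have not changed.

2) Let $y$ be the unique equilibrium of a worker reduced to its two links, with capacities $1$ and $\kappa$. Let $\omega=\sum_k a_{k,2}y_k$, and consider a worker with capacities $(B,W,\kappa B)$. If $B\omega\leq W$, its equilibrium is $By$. If $B\omega>W$, its CPU is saturated, for otherwise its equilibrium would be that of the links alone, namely the infeasible vector $By$. The CPU load is therefore $\min(W,B\omega)$, which is nondecreasing in $B$ and $W$.
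\end{proof}

\section{Conclusion}\label{sec:conclusion}

The immunity to Braess-like paradoxes found in~\cite{LT} depends on workers having only two resources. With a separate return channel, an upgrade can divide all throughputs by a factor arbitrarily close to $1+\lfloor K/3\rfloor$, and never by more. We have obtained the corresponding exact value for every number of resources. In each case the guarantee comes from one weighted sum of throughputs, whose weights depend on the applications and not on the platform.

Our results concern steady states, and say nothing about how a task-level execution converges to them. The extremal systems use requirements of very different magnitudes, whereas the example of Section~\ref{sec:example}, whose requirements lie between 1 and 8, loses about $5\%$. The worst degree under a bound on this heterogeneity remains to be determined. We also do not know whether, with unique equilibria, upgrading the two directions of the links while leaving all CPUs unchanged can hurt every application.

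\end{document}
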